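# A short proof of input-to-state stability for dynamic self-triggered control using a Wirtinger-type inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) computes each sampling interval from the current state and an internal variable. Hertneck and Allgöwer showed that three such mechanisms render a perturbed nonlinear system input-to-state stable. They assume two global dissipation inequalities for finitely many parameter sets with a common Lyapunov function and disturbance gain, one set having a positive decay rate. This article gives a shorter, self-contained proof under the same assumptions and for the same sampling intervals. A scalar integral inequality replaces the clock-dependent Lyapunov function and its Riccati equation, and one estimate of a maximum replaces the separate inductions for the three mechanisms. For bounded disturbances, the argument also yields their results on robust asymptotic stability of a sublevel set, provided that their local inequalities hold on a neighborhood of each sublevel set used. An example shows that some condition of this kind is needed.

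## I. Introduction

When a feedback loop is closed over a shared network, every transmission uses a limited resource. Event-triggered control (ETC) and self-triggered control (STC) therefore adapt the sampling instants to the state [2]. In STC, the next instant is fixed as soon as a sample is taken. Mechanisms of this type for nonlinear systems can be found, e.g., in [3]–[5].

Motivated by dynamic ETC [6], Hertneck and Allgöwer added an internal variable to STC, first for unperturbed systems [7] and then for perturbed ones [1]. The main result of [1], stated there as Theorems 1–3, is input-to-state stability (ISS). The internal variable is the state of a finite impulse response (FIR) filter, the state of an infinite impulse response (IIR) filter, or a reference function.

The proof in [1] has three stages. First, the Lyapunov function $V$ is augmented by a term $\gamma\phi(\tau)W^2(e)$ in the sampling error $e$. Here $\phi$ solves a Riccati equation with an auxiliary initial value, and its required properties are quoted from [8], [9]. Second, an induction is carried out for each mechanism. For the FIR filter, it traces every stored value back to an earlier sample or to the initial condition. Third, $e$ is recovered from a lower bound on the augmented function.

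This is the simplest proof known to us, and all comparisons refer to the arXiv text of [1]. According to their abstracts, the extensions to delays [10] and to output feedback [11] also build on hybrid Lyapunov functions. We have not compared their full texts.

This article simplifies the proof as follows.

(1) The bound on $V$ between samples follows from a Wirtinger-type inequality, which we prove using $h^2+k^2\ge 2hk$ and the area of a conic sector. No augmented function or auxiliary differential equation is needed, and no result is imported from [1], [8] or [9].

(2) The largest of $V$ and the magnitudes of the stored values contracts over every sampling interval, up to a disturbance term. This treats all three mechanisms at once. The error $e$ needs no Lyapunov estimate, because it is the difference of two values of the state.

(3) The same two steps give the results on robust asymptotic stability (RAS) in [1, Theorems 4–6]. For these local results only, we strengthen the assumption of [1] by requiring it on a neighborhood of each sublevel set.

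The ingredients have precedents. Integral gain estimates for the sampling error are used in [12], and Wirtinger's inequality is applied to linear sampled-data systems in [13]. Our version of that inequality is implicit in the Riccati computation of [8], [9], so we do not claim it as new. Bounding an integrand from below by an exact derivative is a classical device, see [14] and the Modica–Mortola argument in [15]. Taking a maximum over past values is Razumikhin's idea, see [16]. Its closest counterpart in [1] is the joint induction for the IIR filter.

Section II fixes the model, and Section III treats a single sampling interval. Sections IV and V contain the ISS and RAS theorems. Two examples follow in Section VI, and Section VII concludes. The proofs are collected in the Appendix.

*Notation and definitions:* We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\|w\|_\infty$ for the essential supremum of $|w|$, and $\mathrm e$ for Euler's number. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. A function $\beta$ is of class $\mathcal{KLL}$ if $\beta(\cdot,r,\cdot)$ and $\beta(\cdot,\cdot,r)$ are of class $\mathcal{KL}$ for every $r\ge0$.

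## II. Setup

### A. Hybrid model

Let $x$ collect the states of plant and controller, and let $x+e$ be its last sampled value. Let $\eta\in\mathbb R^{n_\eta}$, $n_\eta\ge1$, be the internal variable and $w$ a locally integrable disturbance. The closed loop $\mathcal H_{STC}$ of [1] has the state $\xi=(x,e,\eta,\tau,\tau_{\max})$ and reads

$$
\begin{aligned}
\dot\xi&=\big(f(x,e,w),\,-f(x,e,w),\,0,\,1,\,0\big), && \tau\le\tau_{\max},\\
\xi^+&=\big(x,\,0,\,S(\eta,x),\,0,\,\Gamma(x,\eta)\big), && \tau=\tau_{\max},
\end{aligned}\tag{1}
$$

with $f$ continuous. Solutions $\xi(t,j)$ are indexed by the time $t$ and the number $j$ of jumps. Between jumps, they are absolutely continuous and satisfy the first line almost everywhere.

As in [1], initial conditions satisfy $\tau(0,0)=\tau_{\max}(0,0)\ge0$, so the first sample is taken at $t_0=0$. Let $t_j$ be the sampling instants and $s_j:=(t_j,j)$. Every point of $\operatorname{dom}\xi$ other than $(0,0)$ has the form $(t,j+1)$ with $j\ge0$. At such a point, (1) gives

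$$
\begin{gathered}
0\le t-t_j\le\Gamma(x(s_j),\eta(s_j)),\\
e(t,j+1)=x(s_j)-x(t,j+1),\qquad \eta(t,j+1)=S(\eta(s_j),x(s_j)).
\end{gathered}\tag{2}
$$

The next sample is taken at $t_{j+1}=t_j+\Gamma(x(s_j),\eta(s_j))$.

### B. Stability definitions and problem statement

We abbreviate $z:=(x,e,\eta)$ and, for a given function $V$, $\mathcal X_c:=\{x: V(x)\le c\}$.

**Definition 1.** $\mathcal H_{STC}$ is ISS if there are $\beta\in\mathcal{KLL}$ and $\psi\in\mathcal K_\infty$ such that every solution satisfies, on its domain,
$$|z(t,j)|\le\beta(|z(0,0)|,t,j)+\psi(\|w\|_\infty).$$

**Definition 2.** Let $c_{\max}\ge c_w>0$ and $\bar w>0$. The set $\mathcal R:=\{\xi:V(x)\le c_w\}$ is RAS with region of attraction $\mathcal X_{c_{\max}}$ if there is $\beta\in\mathcal{KLL}$ such that every solution with $x(0,0)\in\mathcal X_{c_{\max}}$ and $|w(t)|\le\bar w$ for all $t$ satisfies, on its domain,
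$$V(x(t,j))\le c_w+\beta\big(\max\{V(x(0,0))-c_w,0\}+|(e(0,0),\eta(0,0))|,\,t,\,j\big).$$

The task is to establish these properties for the functions $\Gamma$ and $S$ designed in [1].

## III. An integral inequality for dynamic STC

We first bound $V$ over one sampling interval and then recall how the length of that interval is chosen.

### A. The Lyapunov function between samples

The following hypothesis is [1, Assumption 1].

**Assumption 1.** The functions $V,W\ge0$ are locally Lipschitz, $H\ge0$ is continuous, $L,\gamma>0$, $\epsilon\in\mathbb R$, and $\underline\alpha_V,\overline\alpha_V,\underline\alpha_W,\overline\alpha_W,\alpha_w\in\mathcal K_\infty$. For all $x$ and $e$,
$$\underline\alpha_V(|x|)\le V(x)\le\overline\alpha_V(|x|),\qquad \underline\alpha_W(|e|)\le W(e)\le\overline\alpha_W(|e|).\tag{3}$$
For all $x,w$ and almost all $e$,
$$\langle\nabla W(e),-f(x,e,w)\rangle\le LW(e)+H(x,e,w).\tag{4}$$
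For all $e,w$ and almost all $x$,
$$\langle\nabla V(x),f(x,e,w)\rangle\le-\epsilon V(x)-H^2(x,e,w)+\gamma^2W^2(e)+\alpha_w(|w|).\tag{5}$$

Along the flow, it follows that at almost every time
$$\dot W\le LW+H,\qquad \dot V\le-\epsilon V-H^2+\gamma^2W^2+\alpha_w(|w|).\tag{6}$$
For continuously differentiable functions, this is the chain rule. The standard extension to Lipschitz functions, which [1] uses tacitly, is included in Appendix A.1.

For $\gamma,\Lambda>0$ and $r:=\sqrt{|(\gamma/\Lambda)^2-1|}$, the sampling bound of [9] is
$$
T_{\max}(\gamma,\Lambda):=\int_0^{1/\Lambda}\frac{du}{1+(\gamma^2-\Lambda^2)u^2}
=\begin{cases}\frac{1}{\Lambda r}\arctan r,&\gamma>\Lambda,\\[2pt] \frac1\Lambda,&\gamma=\Lambda,\\[2pt] \frac1{\Lambda r}\operatorname{arctanh}r,&\gamma<\Lambda.\end{cases}\tag{7}
$$
We use only the integral, so the three cases never have to be distinguished.

**Lemma 1.** Let $\gamma,\Lambda>0$ and $0\le T\le T_{\max}(\gamma,\Lambda)$. Let $y:[0,T]\to\mathbb R_{\ge0}$ be absolutely continuous with $y(0)=0$, and let $h$ be square integrable. If $\dot y\le\Lambda y+h$ almost everywhere, then
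$$\gamma^2\int_0^Ty^2\,ds\le\int_0^Th^2\,ds.\tag{8}$$

*Proof.* See Appendix A.2.

The lemma says that, after integration, the term $-H^2$ in (6) compensates the term $\gamma^2W^2$. This gives the following bound.

**Proposition 1.** Let Assumption 1 hold, let $\|w\|_\infty<\infty$, and let $\Lambda>0$ satisfy $\Lambda\ge L+\epsilon/2$. For every $(t,j+1)\in\operatorname{dom}\xi$ with $t-t_j\le T_{\max}(\gamma,\Lambda)$,
$$V(x(t,j+1))\le\mathrm e^{-\epsilon(t-t_j)}V(x(s_j))+\int_{t_j}^t\mathrm e^{-\epsilon(t-s)}\alpha_w(|w(s)|)\,ds.\tag{9}$$

*Proof.* See Appendix A.3.

### B. Determining sampling instants

We now restate [1, Algorithm 2]. Its data are constants $\delta\in(0,1)$ and $\epsilon_{\rm ref}>0$, a function $C(x,\eta)$, and parameter sets $(\epsilon_i,\gamma_i,L_i)$, $i=1,\dots,n_{\rm par}$, with $\epsilon_1>0$. Put
$$\Lambda_1:=L_1+\tfrac{\epsilon_1}2,\qquad \Lambda_i:=\max\{L_i+\tfrac{\epsilon_i}2,\,1-\delta\}\ \ (i\ge2),\qquad T_i:=\delta T_{\max}(\gamma_i,\Lambda_i).$$
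The candidate intervals are the fall-back value $\bar h_1(v,c):=T_1$ and, for $i\ge2$,
$$
\bar h_i(v,c):=\begin{cases}0,&c<v,\\ T_i,&c\ge v,\ \epsilon_i\ge\epsilon_{\rm ref},\\ \min\Big\{T_i,\dfrac{\log c-\log v}{\epsilon_{\rm ref}-\epsilon_i}\Big\},&c\ge v,\ \epsilon_i<\epsilon_{\rm ref}.\end{cases}
$$
If $v=0$ in the last case, any value in $[0,T_i]$ may be used. The algorithm returns
$$\Gamma(x,\eta):=\max_i\bar h_i\big(V(x),C(x,\eta)\big).\tag{10}$$
Hence $t_{\min}:=T_1\le\Gamma\le t_{\max}:=\max_iT_i$.

Let $\bar\epsilon:=\min\{\epsilon_1,\epsilon_{\rm ref}\}$, $v=V(x)$ and $c=C(x,\eta)$. An index $i$ that attains the maximum in (10) satisfies
$$\Gamma\le T_i\qquad\text{and}\qquad \mathrm e^{-\epsilon_is}v\le\mathrm e^{-\bar\epsilon s}\max\{v,c\}\quad\text{for }0\le s\le\Gamma.\tag{11}$$
For $i=1$, this holds since $\epsilon_1\ge\bar\epsilon$ and $\max\{v,c\}\ge0$. For $i\ge2$, we have $\bar h_i=\Gamma>0$, so $c\ge v$ and $\mathrm e^{(\epsilon_{\rm ref}-\epsilon_i)s}v\le c$ on $[0,\bar h_i]$.

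## IV. Dynamic STC mechanisms with ISS guarantees

The three mechanisms of [1] combine (10) with the following choices, where $\Gamma=\Gamma(x,\eta)$.

| Mechanism | $n_\eta$ | $C(x,\eta)$ | $S(\eta,x)$ |
|---|---|---|---|
| FIR filter, $m>1$ | $m-1$ | $\frac1m\big(V(x)+\sum_{k=1}^{m-1}\eta_k\big)$ | $\mathrm e^{-\epsilon_{\rm ref}\Gamma}(\eta_2,\dots,\eta_{m-1},V(x))$ |
| IIR filter, $r_1,r_2>0$, $r_1+r_2\le1$ | $1$ | $\eta$ | $\mathrm e^{-\epsilon_{\rm ref}\Gamma}(r_1\eta+r_2V(x))$ |
| Reference function | $1$ | $\eta$ | $\mathrm e^{-\epsilon_{\rm ref}\Gamma}\eta$ |

Define
$$M(x,\eta):=\max\{V(x),|\eta|_\infty\}.$$
In each row, $C$ and the entries of $\mathrm e^{\epsilon_{\rm ref}\Gamma}S$ combine $V(x)$ and the $\eta_k$ with nonnegative weights whose sum is at most one. Therefore
$$C(x,\eta)\le M(x,\eta),\qquad |S(\eta,x)|_\infty\le\mathrm e^{-\epsilon_{\rm ref}\Gamma(x,\eta)}M(x,\eta).\tag{12}$$
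The proof uses no other property of $C$ and $S$. We write $M(t,j)$ for the value of $M$ along a solution.

**Theorem 1.** Let Assumption 1 hold for $(\epsilon_i,\gamma_i,L_i)$, $i=1,\dots,n_{\rm par}$, with common $V$ and $\alpha_w$ and with $\epsilon_1>0$. Let $\delta\in(0,1)$ and $\epsilon_{\rm ref}>0$, and let $\Gamma$ be given by (10). Suppose that $C$ and $S$ satisfy (12), as the three mechanisms above do. Then
$$t_{j+1}-t_j\ge t_{\min}=\delta T_{\max}(\gamma_1,L_1+\epsilon_1/2),$$
and $\mathcal H_{STC}$ is ISS. Moreover, if $\|w\|_\infty<\infty$, then every solution satisfies
$$M(t,j)\le\mathrm e^{-\bar\epsilon t}M(0,0)+K\int_0^t\mathrm e^{-\bar\epsilon(t-s)}\alpha_w(|w(s)|)\,ds\tag{13}$$
on its domain, where $K:=\max_i\max\{1,\mathrm e^{(\bar\epsilon-\epsilon_i)T_i}\}$.

*Proof.* See Appendix A.4.

**Remark 1.** Theorem 1 contains [1, Theorems 1–3]. The initialization $\eta(0,0)=V(x(0,0))$ required in [1, Theorem 3] is not needed, and $W$ and $H$ may depend on $i$.

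**Remark 2.** Condition (12) also admits nonlinear filters, such as the median or the maximum of the stored values. Since Lemma 1 allows $T=T_{\max}$, the factor $\delta$ in $T_i$ can be omitted without changing the proof.

## V. Local guarantees for bounded disturbances

In this section, $|w(t)|\le\bar w$ for all $t$, and the dissipation inequalities are required only near a sublevel set $\mathcal X_c$.

**Assumption 2.** There is an open set $\mathcal O\supset\mathcal X_c$ such that Assumption 1 holds with (4) and (5) restricted to $x\in\mathcal O$, $x+e\in\mathcal O$ and $|w|\le\bar w$.

In [1, Assumption 2], the set $\mathcal X_c$ takes the place of $\mathcal O$. Remark 3 discusses this difference.

Consider levels $c_1,\dots,c_{n_c}$ with minimum $c_w>0$ and maximum $c_{\max}$. Each level $c_l$ has parameter sets $(\epsilon_{i,l},\gamma_{i,l},L_{i,l})$, $i=1,\dots,n_{\rm par}$, from which $T_{i,l}$ and $\bar h_{i,l}$ are formed as in Section III-B. Algorithm 3 of [1] selects the first $l$ with $c_l\ge\max\{V(x),C(x,\eta)\}$ and returns
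$$\Gamma(x,\eta):=\max_i\bar h_{i,l}\big(V(x)-b_{i,l},\,C(x,\eta)-b_{i,l}\big),\qquad b_{i,l}:=\frac{\alpha_w(\bar w)}{\epsilon_{i,l}}.\tag{14}$$
The proof will show that $\Gamma$ is only evaluated for $x\in\mathcal X_{c_{\max}}$.

The updates $S$ remain those of Section IV. With $\operatorname{sat}(q):=\max\{c_w,\min\{q,c_{\max}\}\}$, the FIR, IIR and reference mechanisms now use, respectively,
$$C=\operatorname{sat}\Big(\tfrac1m\big(V(x)+\textstyle\sum_k\eta_k\big)\Big),\qquad C=\operatorname{sat}(\eta),\qquad C=\operatorname{sat}(c_w+\eta).\tag{15}$$
The IIR formula printed in [1] has $c_w$ and $c_{\max}$ interchanged, and (15) follows the text that accompanies it. For the reference mechanism, [1] takes $C=c_w+\eta$ with $\eta(0,0)\in[0,c_{\max}-c_w]$. Then $\eta$ stays in this interval, so that choice agrees with (15).

**Theorem 2.** Let $|w(t)|\le\bar w$ for all $t$. Let Assumption 2 hold for every level $c_l$ and each of its parameter sets, with common $V$ and $\alpha_w$. For every $l$, suppose that $\epsilon_{1,l}>0$, that $\epsilon_{i,l}<0$ for $i\ge2$, and that $c_w\ge\alpha_w(\bar w)/\epsilon_{1,l}$. Let $\delta\in(0,1)$ and $\epsilon_{\rm ref}>0$. Then, for each of the three mechanisms with (14) and (15), we have $t_{j+1}-t_j\ge\min_lT_{1,l}$ for solutions starting in $\mathcal X_{c_{\max}}$, and $\mathcal R$ is RAS with region of attraction $\mathcal X_{c_{\max}}$.

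*Proof.* See Appendix A.5.

**Remark 3.** The neighborhood matters only if a sample lies exactly on the selected level, i.e., if $V(x(s_j))=c_l$. The proof of [1, Proposition 2] also starts from a strict inequality. If the dissipation inequalities are known only on $\mathcal X_{c_l}$, our estimate still holds for every solution without such a sample, as shown at the end of Appendix A.5. Example 2 shows that the remaining case needs some additional hypothesis.

## VI. Examples

The mechanisms are those of [1], where simulations can be found. The two examples here concern the hypotheses.

### A. Example 1

The horizon in Lemma 1 cannot be enlarged. In the three cases of (7), take $y(s)=\sin(\Lambda rs)$, $y(s)=s$ and $y(s)=\sinh(\Lambda rs)$, respectively, and put $h:=\dot y-\Lambda y$. From $\ddot y=(\Lambda^2-\gamma^2)y$, we get $\frac{d}{ds}(yh)=h^2-\gamma^2y^2$. Since $y(0)=0$ and $h(T_{\max})=0$, equality holds in (8) for $T=T_{\max}$. Continuing with $h=0$ and $\dot y=\Lambda y$ violates (8) for every larger $T$.

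### B. Example 2

Theorem 2 fails if (5) is required only for almost all $x\in\mathcal X_c$. Let $x$ be scalar, and let $f=f(x)$ be continuous with $f(x)=-x$ on $[-1,1]$ and $f(3)=0$. Take
$$V(x)=\min\{x^2,\,1+(x-3)^2\},\qquad W(e)=|e|,\qquad H=|f(x)|.$$
Then $\mathcal X_1=[-1,1]\cup\{3\}$. With $\epsilon=\gamma=L=1$, inequality (4) holds for all $e\ne0$, and (5) holds on $\mathcal X_1\setminus\{3\}$. Choose $n_{\rm par}=1$, the levels $c_w=1/2$ and $c_{\max}=1$, and $\alpha_w(\bar w)\le1/2$. The solution with $x\equiv3$ starts in $\mathcal X_1$ and has $V\equiv1>c_w$.

## VII. Conclusion

The ISS guarantees of [1] follow, under the original assumptions, from a scalar integral inequality and a one-step estimate for $\max\{V(x),|\eta|_\infty\}$. The same steps give the RAS guarantees when the local inequalities hold on neighborhoods of the sublevel sets. To obtain ISS for a new filter in this framework, it suffices to check the two inequalities in (12).

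## Appendix A. Proofs of main results

### A.1. Proof of (6)

Along the flow, $V(x(\cdot))$ is absolutely continuous. Hence at almost every time $t$ it is differentiable and $\dot x(t)=v:=f(x(t),e(t),w(t))$. Fix such a $t$, and let $b$ be any number larger than the right-hand side of (5) at $(x(t),e(t),w(t))$.

Use (5) with $e(t)$ and $w(t)$ frozen. By continuity of the data and local boundedness of $\nabla V$, we get $\langle\nabla V(p),v\rangle\le b$ for almost all $p$ near $x(t)$. Fubini's theorem gives $V(p+sv)-V(p)\le bs$ for small $s>0$ and almost all $p$ near $x(t)$. By continuity, this also holds for $p=x(t)$. Since $x(t+s)=x(t)+sv+o(s)$ and $V$ is locally Lipschitz, $\dot V\le b$ at time $t$. The same argument applies to $W$ and (4). ∎

### A.2. Proof of Lemma 1

The case $y\equiv0$ is trivial. Otherwise, divide $y$ and $h$ by $\max y$, so that $0\le y\le1$ and $y(T^*)=1$ for some $T^*\le T$. For $q\in[0,1]$, let $k(q)$ be the nonnegative root of
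$$k^2+2\Lambda qk=\gamma^2(1-q^2).$$
It is continuous in $q$. Almost everywhere,
$$h^2+\gamma^2(1-y^2)=h^2+k(y)^2+2\Lambda y\,k(y)\ge2k(y)(h+\Lambda y)\ge2k(y)\dot y.$$
The left-hand side is nonnegative, so
$$\int_0^T(h^2-\gamma^2y^2)\,ds+\gamma^2T\ \ge\ \int_0^{T^*}2k(y)\dot y\,ds=2\int_0^1k(q)\,dq.\tag{16}$$

The last integral is the area of the sector
$$\{(q,p)\in\mathbb R^2_{\ge0}:\ p^2+2\Lambda qp+\gamma^2q^2\le\gamma^2\}.$$
Parametrize the quadrant by $(q,p)=\rho\,(u,\,1-\Lambda u)$ with $\rho\ge0$ and $0\le u\le1/\Lambda$. The area element is $\rho\,d\rho\,du$, and the sector is given by $\rho^2\big(1+(\gamma^2-\Lambda^2)u^2\big)\le\gamma^2$. Thus
$$2\int_0^1k(q)\,dq=\int_0^{1/\Lambda}\frac{\gamma^2\,du}{1+(\gamma^2-\Lambda^2)u^2}=\gamma^2T_{\max}(\gamma,\Lambda)\ge\gamma^2T.$$
Inserting this in (16) gives (8). ∎

### A.3. Proof of Proposition 1

Shift time so that $t_j=0$. Along the solution, put $y:=\mathrm e^{\epsilon s/2}W$ and $h:=\mathrm e^{\epsilon s/2}H$ for $s\in[0,t]$. Then $y\ge0$ is absolutely continuous and $h$ is essentially bounded. Also $y(0)=0$, because the jump resets $e$ to zero. By (6) and $\Lambda\ge L+\epsilon/2$,
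$$\dot y\le\Lambda y+h,\qquad \frac{d}{ds}\big(\mathrm e^{\epsilon s}V\big)\le\gamma^2y^2-h^2+\mathrm e^{\epsilon s}\alpha_w(|w|).$$
Integrate the second inequality over $[0,t]$. The integral of $\gamma^2y^2-h^2$ is nonpositive by Lemma 1, and (9) follows. ∎

### A.4. Proof of Theorem 1

The bound on the sampling intervals is $\Gamma\ge\bar h_1=T_1$. For the rest, assume $\|w\|_\infty<\infty$, since the ISS estimate is void otherwise.

Let $(t,j+1)\in\operatorname{dom}\xi$, and let $i$ attain the maximum in (10) at $s_j$. By (2) and (11), $t-t_j\le T_i$, so Proposition 1 applies to the $i$th parameter set with $\Lambda=\Lambda_i$. Bound the first term of (9) using (11) and $C\le M$. Bound the second using $\mathrm e^{-\epsilon_is}\le K\mathrm e^{-\bar\epsilon s}$ on $[0,T_i]$. This gives
$$V(x(t,j+1))\le\mathrm e^{-\bar\epsilon(t-t_j)}M(s_j)+K\int_{t_j}^t\mathrm e^{-\bar\epsilon(t-s)}\alpha_w(|w(s)|)\,ds.$$
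By (2) and (12), we also have $|\eta(t,j+1)|_\infty\le\mathrm e^{-\bar\epsilon(t-t_j)}M(s_j)$. Hence
$$\mathrm e^{\bar\epsilon t}M(t,j+1)\le\mathrm e^{\bar\epsilon t_j}M(t_j,j)+K\int_{t_j}^t\mathrm e^{\bar\epsilon s}\alpha_w(|w(s)|)\,ds.$$
Summing over successive sampling intervals proves (13).

It remains to put (13) in the form of Definition 1. Both $M(s_j)$ and $M(t,j+1)$ are at most
$$\mu:=\mathrm e^{-\bar\epsilon t_j}M(0,0)+\tfrac K{\bar\epsilon}\alpha_w(\|w\|_\infty).$$
Since $e(t,j+1)=x(s_j)-x(t,j+1)$, it follows from (3) that
$$|z(t,j+1)|\le\alpha(\mu),\qquad \alpha(q):=3\underline\alpha_V^{-1}(q)+\sqrt{n_\eta}\,q.$$
Averaging $t_j\ge t-t_{\max}$ and $t_j\ge jt_{\min}\ge(j+1)t_{\min}-t_{\max}$ gives
$$t_j\ge\tfrac12\big(t+(j+1)t_{\min}\big)-t_{\max}.$$
Moreover, $M(0,0)\le\overline\alpha_V(|z(0,0)|)+|z(0,0)|$, and $\alpha(a+b)\le\alpha(2a)+\alpha(2b)$ for $a,b\ge0$. The ISS estimate therefore holds at $(t,j+1)$ with
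$$\beta(q,t,j):=\alpha\Big(2\mathrm e^{\bar\epsilon t_{\max}}\,\mathrm e^{-\bar\epsilon(t+jt_{\min})/2}\big(\overline\alpha_V(q)+q\big)\Big),\qquad \psi(q):=\alpha\Big(\tfrac{2K}{\bar\epsilon}\alpha_w(q)\Big).$$
It holds at $(0,0)$ because $\beta(q,0,0)\ge q$. ∎

### A.5. Proof of Theorem 2

In this proof, $\bar\epsilon:=\min\{\epsilon_{\rm ref},\min_l\epsilon_{1,l}\}$ and $t_{\min}:=\min_lT_{1,l}$.

Suppose that $V_j:=V(x(s_j))\le c_{\max}$, as is the case for $j=0$. Let $l$ be the level selected at $s_j$, and let $i$ attain the maximum in (14). Put $b:=b_{i,l}$ and $B:=\max\{V_j,C(x(s_j),\eta(s_j))\}$. The hypotheses and (15) give
$$b\le c_w\le B\le c_l.$$

Let $\mathcal O$ be the open set of Assumption 2 for this parameter set. During the next flow interval, $x+e=x(s_j)\in\mathcal O$. Hence (6), and with it the proof of Proposition 1, is valid up to and including the first time at which $x\notin\mathcal O$, if there is one. On this range, with $s=t-t_j$,
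$$V(x(t,j+1))-b\le\mathrm e^{-\epsilon_{i,l}s}(V_j-b)\le\mathrm e^{-\bar\epsilon s}(B-b).\tag{17}$$
The first inequality is (9) with $|w|\le\bar w$. The second is (11) for the shifted arguments in (14), whose maximum $B-b$ is nonnegative. Since $b\le c_w$, we obtain
$$V(x(t,j+1))\le c_w+\mathrm e^{-\bar\epsilon s}(B-c_w)\le c_l.\tag{18}$$
At a first exit time, (18) would give $x\in\mathcal X_{c_l}\subset\mathcal O$, a contradiction. So (18) holds on the whole flow interval. By induction, $x$ remains in $\mathcal X_{c_{\max}}$, and $\Gamma\ge t_{\min}$ is well defined at every sample.

Let $\sigma:=c_w$ for the two filters and $\sigma:=0$ for the reference mechanism, and define
$$N(x,\eta):=\max\{0,\ V(x)-c_w,\ |\eta|_\infty-\sigma\}.$$
For the filters, $N+c_w=\max\{c_w,M\}$. For the reference mechanism, $|\eta|\le N$. In all three cases, therefore,
$$C\le c_w+N,\qquad |S|_\infty\le\mathrm e^{-\epsilon_{\rm ref}\Gamma}(N+\sigma)\le\sigma+\mathrm e^{-\epsilon_{\rm ref}\Gamma}N.$$
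In particular, $B-c_w\le N(s_j)$. With (2) and (18), this gives $N(t,j+1)\le\mathrm e^{-\bar\epsilon(t-t_j)}N(s_j)$. Consequently,
$$V(x(t,j))\le c_w+\mathrm e^{-\bar\epsilon t}N(0,0).\tag{19}$$
Finally, $N(0,0)\le\max\{V(x(0,0))-c_w,0\}+|\eta(0,0)|$, and $t\ge(j-1)t_{\min}$ on $\operatorname{dom}\xi$. Definition 2 thus holds with $\beta(q,t,j):=q\,\mathrm e^{-\bar\epsilon(t+(j-1)t_{\min})/2}$. ∎

For Remark 3, suppose that $V_j<c_l$ at every sample, and take $\mathcal O=\{x:V(x)<c_l\}$. For $i=1$, the first inequality in (17) keeps $V$ strictly below $c_l$, since $b\le c_l$. For $i\ge2$, the second does so for $s>0$, since $b<0<B\le c_l$. Again there is no exit from $\mathcal O$, and (19) follows as before.
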